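# A Necessary and Sufficient Condition for Fast Rates with Unbounded Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when approximate Empirical Risk Minimization converges at rate $1/n$ with exponential confidence, uniformly over the subclasses that contain the optimal hypothesis. The class may be infinite, and the excess losses need only have bounded means. Such rates hold if and only if the excess losses lie above surrogates that retain a fixed fraction of the excess risk, have light tails, and have local complexity of order $1/n$. The surrogates satisfy both Bernstein's and the strong central condition. For the original losses, the strong central and witness conditions are necessary, while Bernstein's condition is neither necessary nor sufficient. The main tool is a converse to symmetrization whose leading constant is arbitrarily close to one.

## 1. Introduction

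A learner who selects a hypothesis from $n$ observations can often bring its risk within order $n^{-1/2}$ of the optimum. In favorable problems the order is $n^{-1}$. Many sufficient conditions for this improvement are known. This work identifies one that is also necessary.

Let $\varepsilon(h)=\ell(h)-\ell(h^*)$ be the loss of a hypothesis $h$ relative to the optimal one. Let $E(h)$ be its mean and $E_n(h)$ its sample average. For bounded losses the sufficient conditions are well understood. Bernstein's condition and a bound on the local complexity of the class give fast rates for Empirical Risk Minimization (ERM) [Bartlett and Mendelson, 2006], and Bernstein's condition is equivalent to the strong central condition [Van Erven et al., 2015].

For unbounded losses these conditions separate. Grünwald and Mehta [2020] obtained fast rates from the strong central condition and a *witness condition*, which asks that a trimmed excess loss retain a fraction of the mean. Pérez Ortiz [2018] showed that this pair neither implies nor follows from Bernstein's condition. He asked whether the known conditions are necessary, and set a complete characterization of fast rates as the goal of the subject.

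Trimming replaces $\varepsilon(h)$ by a smaller function that concentrates better. The small-ball method of Mendelson [2014] does the same. Vapnik and Chervonenkis [1991] proved that minorants explain one-sided uniform convergence for bounded classes, but their theorem is asymptotic. Two-sided empirical processes have been characterized up to universal constants [Bednorz and Martynek, 2022, Talagrand, 2021], building on the Bernoulli theorem of Bednorz and Latała [2014]. For positive selector processes, Pham [2024] obtained a description with leading constant close to one.

The leading constant is decisive for our question. Fast rates come from inequalities $E_n(h)\ge cE(h)$ in which $c$ may be very small. Such an inequality bounds the downward deviation by $(1-c)E(h)$. A structure theorem that multiplies this bound by a universal constant loses the positive margin, and with it the rate.

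Our contributions are the following.

1. Every uniform lower bound on empirical means can be recovered, up to a factor $1+\delta$, by passing to minorants and symmetrizing. The sample size grows by a factor depending only on $\delta$ (Theorem 3.1.1).
2. Fast rates for approximate ERM are equivalent to the existence of one family of surrogate losses that works for all sample sizes and confidence levels (Theorem 4.1.1).
3. Fast rates force the strong central and witness conditions, and force Bernstein's condition for the surrogates (Corollary 4.3.1). Two counterexamples address further questions of Pérez Ortiz [2018].

**Section 2** fixes the setting and the results that we quote. **Section 3** proves the converse to symmetrization, starting from the method that Liu and Zadik [2026] introduced for the Bernoulli theorem. **Section 4** proves the characterization. **Section 5** lists open questions, and **Appendix A** contains the approximation arguments.

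## 2. Basic Theory

### 2.1. Excess Losses and Fast Rates

Let $P$ be a distribution on $\mathcal Z$. Let $P_n$ and $P_n'$ be the empirical measures of two independent iid samples $(Z_i)$ and $(Z_i')$. We write $\mathbb E$ and $\Pr$ for expectation and probability over all randomness. The class $\mathcal H\ni h^*$ is countable, each $\varepsilon(h)$ is integrable, and
$$E(h)=P\varepsilon(h),\qquad E_n(h)=P_n\varepsilon(h).$$
We assume that the minimizer is unique and the excess risks are bounded. After rescaling, $0<E(h)\le1$ for $h\ne h^*$. Fix a tolerance $\tau>0$.

**Definition 2.1.1.** The problem has *fast rates* if there is $A\ge1$ such that, for all $n\ge1$ and $t>0$,
$$\Pr\{\exists h:\ E(h)\ge t,\ nE_n(h)\le\tau\}\le Ae^{-nt/A}.\tag{2.1}$$

Equivalently, on every finite subclass containing $h^*$, every estimator $\hat h$ that minimizes the empirical risk to within $\tau/n$ satisfies $\Pr\{E(\hat h)\ge t\}\le Ae^{-nt/A}$. To recover (2.1), use subclasses of $\{h^*\}\cup\{E\ge t\}$ and an estimator that avoids $h^*$ whenever it may. Passing to subclasses is in the spirit of the nontrivial consistency of Vapnik and Chervonenkis [1991]. For the classification loss, any $\tau<1$ gives exact ERM.

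### 2.2. The Classical Conditions

In each condition the constants are positive and independent of $h$.

**Condition 1 (Bernstein).** $P\varepsilon(h)^2\le BE(h)$.

**Condition 2 (Strong central).** $Pe^{-\eta\varepsilon(h)}\le1$.

**Condition 3 (Witness).** $P[\varepsilon(h)\mathbb 1\{\varepsilon(h)\le u\}]\ge cE(h)$.

### 2.3. Tools

For integrable processes indexed by a countable family $\mathcal F$, write
$$X_f\preceq Y_f\quad\text{if}\quad\mathbb E\sup_{f\in\mathcal F}(X_f-Y_f)\le0.$$
Such relations may be added under any joint law and multiplied by positive constants. They survive conditional expectation, by Jensen's inequality, and they imply $\mathbb EX_f\le\mathbb EY_f$ for each $f$.

We use Sion's minimax theorem, the Donsker–Varadhan inequality, Mecke's formula for Poisson processes, and the basic properties of mutual information $I$. We also use the following results.

* **Cramér's theorem.** For iid $X_i$ with positive mean, $n^{-1}\log\Pr\{\sum_{i\le n}X_i\le0\}\to\inf_{\eta\ge0}\log\mathbb Ee^{-\eta X_1}$.
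* **Lévy's inequality.** For independent symmetric vectors, $\Pr\{\max_i\|X_i\|>x\}\le2\Pr\{\|\sum_iX_i\|>x\}$. If the first $k$ vectors are identically distributed and $\Pr\{\|\sum_iX_i\|>x\}\le1/4$, it follows that
$$k\Pr\{\|X_1\|>x\}\le4\Pr\Big\{\Big\|\sum_iX_i\Big\|>x\Big\}.\tag{2.2}$$
* **Talagrand's inequality** [Ledoux and Talagrand, 1991, Theorem 6.21]. Let $\|X\|_{\psi_1}=\inf\{a>0:\mathbb Ee^{\|X\|/a}\le2\}$. For independent centered vectors, $\|\sum_iX_i\|_{\psi_1}\le C(\mathbb E\|\sum_iX_i\|+\|\max_i\|X_i\|\|_{\psi_1})$ with $C$ universal.
* **Cauchy laws** [Chyzak and Nielsen, 2019]. Two Cauchy laws of scale $\sigma$ whose centers differ by $a$ have Kullback–Leibler divergence $\log(1+a^2/4\sigma^2)$.

The two vector inequalities extend to suprema over countable families by monotone convergence.

## 3. Toward a Converse

### 3.1. Symmetrization of Minorants

If $g_f\le f$, then $(P-P_m)f\le P(f-g_f)+(P-P_m)g_f$. Any $\preceq$ bound on $P(f-g_f)+(P_m'-P_m)g_f$ is therefore also a bound on $(P-P_m)f$. This section proves the reverse statement.

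**Theorem 3.1.1.** *For each $\delta\in(0,1)$ there is an integer $K(\delta)$ with the following property. Let $\mathcal F$ be a countable family of integrable functions, let $\alpha:\mathcal F\to[0,\infty)$, and suppose that*
$$(P-P_n)f\preceq\alpha(f).$$
*Then for each $m\ge K(\delta)n$ there are integrable $g_f\le f$ with*
$$P(f-g_f)+(P_m'-P_m)g_f\preceq(1+\delta)\alpha(f).$$

**Remark 3.1.2.** The theorem applies at any rate of convergence. Suppose $cE(h)-E_n(h)\preceq r$ with $0<c\le1$. Taking $\alpha(h)=(1-c)E(h)+r$ gives minorants with
$$(c-\delta)E(h)-Pg(h)+(P_m'-P_m)g(h)\preceq(1+\delta)r.$$

We first construct functions $\gamma_f$ that fluctuate little and rarely exceed $f$. We then show that either $\min(f,\gamma_f)$ satisfies the theorem or $\gamma_f$ can be raised. Since $\gamma_f$ cannot be raised indefinitely, the theorem follows.

For the rest of this section $\mathcal Z$ and $\mathcal F$ are finite, $P$ has full support, $\alpha>0$, and the samples are Poisson. Appendix A removes these restrictions. Write $Q_n=\Pi_n/n$, where $\Pi_n$ is a Poisson process of intensity $nP$. Primes denote independent copies. For $m\ge n$, thinning gives a coupling with $Q_m=\mathbb E[Q_n\mid Q_m]$, so the $\preceq$ relations below persist when the intensity increases. The letter $C$ denotes universal constants.

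### 3.2. Selections and Information

A *selection* is an $\mathcal F$-valued random variable $W$, coupled arbitrarily with the samples.

**Lemma 3.2.1.** *Let $X_f(\gamma)$ be an integrable function of finitely many Poisson samples. Suppose that it is convex, and continuous in $L^1$, in a parameter $\gamma$ ranging over a finite-dimensional convex set. If for every selection $W$ some $\gamma$ has $\mathbb EX_W(\gamma)<0$, then some $\gamma$ has $X_f(\gamma)\preceq0$.*

*Proof.* Selections correspond to maps from a countable sample space into the simplex on $\mathcal F$. These maps form a compact convex set, on which $\mathbb EX_W(\gamma)$ is affine and continuous by dominated convergence. The supremum over $W$ of $\inf_\gamma\mathbb EX_W(\gamma)$ is attained, so it is negative. Exchange the supremum and the infimum. □

**Lemma 3.2.2.** *Let $d$ be a random function with $|d|\le1$, determined by a variable $D$. For $0<\lambda\le1$,*
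$$\mathbb E(Q_m-Q_m')d\le\frac{I(D;(Q_m,Q_m'))}{\lambda m}+2\lambda\,\mathbb EPd^2.$$

*Proof.* For fixed $d$,
$$\log\mathbb Ee^{\lambda m(Q_m-Q_m')d}=2mP(\cosh(\lambda d)-1)\le2m\lambda^2Pd^2.$$
Apply the Donsker–Varadhan inequality conditionally on $D$. □

Let $\kappa$ be a finite positive combination of Cauchy densities with $\int_{-\infty}^0\kappa=1$, and put
$$\Lambda(r)=\int_0^rz\kappa(z)\,dz.$$
This function is nonnegative and grows as $r$ moves away from zero. For any $\delta\in(0,1)$ and $L\ge1$ we can arrange that
$$\Lambda(-1)\ge1-\delta,\qquad\Lambda(\delta)\ge L.\tag{3.1}$$
Indeed, take a component of mass $4L/\delta$ centered at $\delta/2$, and one centered at $-1+\delta/2$ whose mass is set by the normalization. As their scales tend to zero, $\Lambda(-1)\to1-\delta/2$ and $\Lambda(\delta)\to2L$.

For a function $v$ and $s>0$, let $Y_s(v)$ consist of the points $(x_i,v(x_i)+sz_i)$, where $(x_i,z_i)$ is a Poisson process of intensity $nP\otimes\kappa$. Write $C_\kappa$ for constants depending only on $\kappa$. Then
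$$\min(r^2,1)\le C_\kappa\Lambda(r),\qquad \mathrm{KL}(Y_s(v),Y_s(v'))\le C_\kappa nP\log\Big(1+\frac{(v-v')^2}{s^2}\Big).\tag{3.2}$$
The first bound holds because $\kappa$ is positive and continuous. For the second, label each point by its Cauchy component and use the formula in Section 2.3.

The next lemma is a one-sided Poisson version of the area inequality of Liu and Zadik [2026, Section 3]. The interpolation in $s$ and the leave-one-out estimator come from their proof. We add offsets and asymmetric noise, and keep the constant equal to one.

**Lemma 3.2.3.** *Let $a_f$ be numbers, let $v_f$ be functions, and put $V=\mathbb E\min_f(a_f+Q_nv_f)$. There is a rule that turns a point configuration and an independent uniform $\xi\in[0,1]$ into a function, and that has the following property. For every $f$, its output $U_s$ on $Y_s(v_f)$ satisfies*
$$\int_0^\infty\mathbb EP\Lambda\Big(\frac{U_s-v_f}{s}\Big)ds\le a_f+Pv_f-V.$$

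*Proof.* Let $\mathcal K$ be the convex hull of the pairs $(a_f,v_f)$. For a configuration $Y$ and $x\in\mathcal Z$, define the concave function
$$\psi_{Y,x}(\xi)=\min_{(a,v)\in\mathcal K}\Big[na+\sum_{(x',y)\in Y}(v(x')-y)_++\xi v(x)\Big].$$
The rule outputs the right derivative $U(x)=\psi_{Y,x}'(\xi)$. Put $\Psi(Y)=\psi_{Y,x}(0)$, which does not depend on $x$. Since $r_+=\max_{0\le\xi\le1}\xi r$, the minimax theorem gives
$$\Psi(Y\cup\{(x,y)\})=\max_{0\le\xi\le1}[\psi_{Y,x}(\xi)-\xi y]=\Psi(Y)+\int_0^1(\psi_{Y,x}'(\xi)-y)_+\,d\xi.\tag{3.3}$$

Fix $f$, use the same points $(x_i,z_i)$ for all $s$, and set
$$J(s)=\Psi(Y_s(v_f))-s\sum_i(z_i)_-.$$
Then $J$ is Lipschitz and $J(0)\le na_f$. For all large $s$,
$$J(s)=\min_{(a,v)\in\mathcal K}\Big[na+\sum_{i:z_i<0}(v-v_f)(x_i)\Big],$$
and this variable has mean $n(V-Pv_f)$.

The function $\Psi$ is convex in the heights of the points, and these have a joint density. For each $s>0$ it is therefore almost surely differentiable at $Y_s(v_f)$. Let $r_i$ be the value of $(U-v_f)(x_i)/s$ computed without point $i$. By (3.3),
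$$-J'(s)=\sum_i|z_i|\Pr{}_{\!\xi}\{0<z_i<r_i\ \text{ or }\ r_i\le z_i<0\}.$$
By Mecke's formula, this has mean $n\,\mathbb EP\Lambda((U_s-v_f)/s)$. Integrate in $s$ and use Tonelli's theorem. □

### 3.3. A First Approximation

The next proof sums information bounds over scales, as in Audibert and Bousquet [2007] and Asadi et al. [2018].

**Proposition 3.3.1.** *For $\delta\in(0,1)$ there is $K_1(\delta)\ge1$ such that, if $(P-Q_n)f\preceq\alpha(f)$ and $m=K_1n$, there are functions $\gamma_f$ with*
$$P(f-\gamma_f)_+\le51\alpha(f),\qquad P(\gamma_f-f)_+\le\delta\alpha(f),\qquad(Q_m-Q_m')\gamma_f\preceq\delta\alpha(f).$$

*Proof.* Put $M=51/\delta$, fix a selection $W$, and let $R=\mathbb E\alpha(W)$. By Lemma 3.2.1 it suffices to find $\gamma$ with
$$\mathbb E\big[P(W-\gamma_W)_++MP(\gamma_W-W)_++M(Q_m-Q_m')\gamma_W\big]\le50R.\tag{3.4}$$

Choose $\kappa$ with $\Lambda(-1)\ge1/2$ and $\Lambda(1)\ge M$. Apply Lemma 3.2.3 with $v_f=f$ and $a_f=\alpha(f)-Pf$, so that $V\ge0$. The function $\phi(s)=\mathbb EP\Lambda((U_s-W)/s)$ then has integral at most $R$. Averaging over dyadic grids gives a grid $s_j=2^{-j}s_0$ with $\sum_{j\in\mathbb Z}s_j\phi(s_j)\le2R$. By shifting the index, we may take $s_0$ as large as we wish.

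Given $W$, draw $Y_{s_j}(W)$ and $\xi_j$ for $1\le j\le J$, independently of each other and of the samples. Define
$$r_j=\frac{U_{s_j}-W}{s_j},\qquad r_0=-\frac W{s_0},$$
with $s_0$ so large that $|r_0|\le1$. Set $G_0=0$ and $G_j=G_{j-1}+d_j$, where $d_j$ is $U_{s_j}-G_{j-1}$ clipped to $[-3s_j,3s_j]$. Let $\Gamma=\sum_{j=0}^Js_j\min(r_j^2,1)$. For large $s_0$, (3.2) gives $\mathbb EP\Gamma\le C_\kappa R$. We claim that, pointwise,
$$(\pm(G_J-W))_+\le s_J+8\sum_{j=1}^Js_j\mathbb 1\{\pm r_j>1\},\tag{3.5}$$
$$\sum_{j=1}^J\Big[\frac{d_j^2}{s_j}+s_j\log\Big(1+\frac{(G_{j-1}-W)^2}{s_j^2}\Big)\Big]\le C\Gamma.\tag{3.6}$$

For (3.5), note that $G_j\le\max(U_{s_j},G_{j-1}-3s_j)$. By induction, $G_j\le W+s_j$ before the first index $k$ with $r_k>1$. The increments from $k$ onward add up to at most $6s_k$, so $G_J\le W+8s_k$. If there is no such index, $G_J\le W+s_J$. The other sign is symmetric.

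For (3.6), let $k$ be the first index with $|r_k|>1$, if there is one. Before $k$ no clipping occurs and $G_j-W=s_jr_j$. The corresponding terms are at most $2s_jr_j^2+6s_{j-1}r_{j-1}^2$. From $k$ onward, $|d_j|\le3s_j$ and $|G_{j-1}-W|\le8s_k$, so the terms add up to at most $Cs_k\le C\Gamma$.

Let $D_j$ be the observations at scales $s_1,\dots,s_j$, with their uniform variables. In the chain rule, compare $Y_{s_i}(W)$ with $Y_{s_i}(G_{i-1})$. This gives
$$I(D_j;(Q_m,Q_m'))\le I(D_j;W)\le C_\kappa n\sum_{i\le j}\mathbb EP\log\Big(1+\frac{(G_{i-1}-W)^2}{s_i^2}\Big).$$
By (3.6), $\sum_js_jI(D_j;W)\le C_\kappa nR$. Apply Lemma 3.2.2 to each $d_j/(3s_j)$ with $\lambda=\sqrt{n/m}$, and sum. We obtain
$$\mathbb E(Q_m-Q_m')G_J\le C_\kappa R\sqrt{n/m}\le R/M$$
for a suitable $K_1$. By (3.5),
$$\mathbb E[P(W-G_J)_++MP(G_J-W)_+]\le(M+1)s_J+48R\le49R$$
for large $J$. Now take $\gamma_f=\mathbb E[G_J\mid W=f]$. Jensen's inequality and conditional independence give (3.4). □

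### 3.4. Raising the Approximation

Write $f-\gamma_f=v_f-w_f$ for the decomposition into positive and negative parts. A sample can underestimate $f$ by avoiding $v_f$ or by hitting $w_f$. To obtain the constant one, we must show that these two effects can occur together. The first step assigns them to independent samples.

**Lemma 3.4.1.** *If $v_f,w_f\ge0$ and $v_fw_f=0$, then for any numbers $a_f$,*
$$\mathbb E\min_f[a_f+Q_nv_f-Q_n'w_f]\ge\mathbb E\min_f[a_f+Q_n(v_f-w_f)].$$

*Proof.* Let $N_f=na_f+\Pi^1(v_f-w_f)+\Pi^2v_f-\Pi^3w_f$, where the three Poisson processes are independent with intensities $(1-t)nP$, $tnP$ and $tnP$. The derivative of $\mathbb E\min_fN_f$ in $t$ is the $nP$-integral over $x$ of the mean of
$$\min_f(N_f+v_f(x))+\min_f(N_f-w_f(x))-\min_f(N_f+v_f(x)-w_f(x))-\min_fN_f.$$
The first minimum is at least the third and at least the fourth. Let $f$ attain the second minimum. If $w_f(x)=0$, the second is at least the fourth. Otherwise $v_f(x)=0$, and the second is at least the third. The derivative is thus nonnegative. □

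**Proposition 3.4.2.** *For $\delta,\delta'\in(0,1/4]$ there is $K_2(\delta,\delta')\ge1$ with the following property. Suppose that $v_f,w_f\ge0$, $v_fw_f=0$, $\beta>0$, and*
$$(P-Q_n)(v_f-w_f)\preceq\beta(f),\qquad Pv_f+Pw_f\le52\beta(f).$$
*Then for $m=K_2n$ there are functions $\zeta_f\ge0$ with*
$$(1-3\delta)Pv_f+(Q_m-P)w_f\preceq(1+\delta)\beta(f)+P\zeta_f/\delta,\tag{3.7}$$
$$P(\zeta_f-v_f)_+\le\delta'\beta(f),\qquad(Q_m-Q_m')\zeta_f\preceq\delta'\beta(f).\tag{3.8}$$

*Proof.* Put $M=1/\delta+54/(\delta\delta')$ and
$$X_f(\zeta)=(1-3\delta)Pv_f+(Q_m''-P)w_f-P\zeta_f/\delta+M\big[P(\zeta_f-v_f)_++(Q_m-Q_m')\zeta_f\big].$$
It suffices to achieve $X_f(\zeta)\preceq(1+\delta)\beta(f)$. Integrating out $Q_m,Q_m'$ then gives (3.7). Integrating out $Q_m''$ and using $P\zeta_f\le Pv_f+P(\zeta_f-v_f)_+$ gives
$$(M-1/\delta)P(\zeta_f-v_f)_++M(Q_m-Q_m')\zeta_f\preceq54\beta(f)/\delta,$$
which implies (3.8).

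Fix a selection $W$, and write $v=v_W$, $w=w_W$ and $R=\mathbb E\beta(W)$. Only the laws of $(W,Q_m'')$ and $(W,Q_m,Q_m')$ affect $\mathbb EX_W$. We may thus assume that $Q_m''$ and $(Q_m,Q_m')$ are independent given $W$.

*Step 1: estimators from blocks.* Choose $\kappa$ as in (3.1), and let $m\ge2kn$. The numbers $L$ and $k$ are fixed below. Assign each point of $Q_m''$ independently to one of $2k$ blocks, with probability $n/m$ each, and discard it otherwise. The normalized blocks $B_1,\dots,B_{2k}$ are iid copies of $Q_n$. They are exchangeable given $W$, and $\mathbb EB_iw=\mathbb EQ_m''w$.

For block $i$, apply Lemma 3.2.3 to the functions $v_f$ with the offsets
$$a_f=\beta(f)-P(v_f-w_f)-B_iw_f.$$
Here $V$ depends on $B_i$, and Lemma 3.4.1 gives $\mathbb EV\ge0$. For each $s$, draw observations $Y_s^i(v)$ and uniforms $\xi^i$ with fresh independent randomness. The resulting estimators satisfy
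$$\int_0^\infty\mathbb EP\Lambda\Big(\frac{U_s^i-v}s\Big)ds\le R-\mathbb E(Q_m''-P)w\le53R.$$

Put $\chi_s^i=\mathbb 1\{U_s^i>2\delta s\}$ and $T=\int_0^\infty\mathbb EP\chi_s^1\,ds$. Where $\chi_s^i=0$ and $s\le v/(1+2\delta)$, the value of $\Lambda$ is at least $1-\delta$. Where $\chi_s^i=1$ and $v\le\delta s$, it is at least $L$. Hence
$$(1-3\delta)\mathbb EPv+\mathbb E(Q_m''-P)w-T\le R,\tag{3.9}$$
$$\int_0^\infty\mathbb EP[\chi_s^i\mathbb 1\{v\le\delta s\}]\,ds\le53R/L.\tag{3.10}$$
In particular, $T\le\mathbb EPv/\delta+53R/L\le CR/\delta$.

*Step 2: definition of $\zeta$.* A block may reveal an arbitrary amount about $W$, so Lemma 3.2.2 is of no use for $\chi_s^i$ itself. We keep only what one group of blocks predicts about another.

Let $D_s$ collect the triples $(B_i,Y_s^i,\xi^i)$ with $i\le k$, and let $D_s'$ collect the others. Let $\bar\chi_s$ and $\bar\chi_s'$ be the averages of $\chi_s^i$ over the two groups. Define
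$$\hat\chi_s=\mathbb E[\bar\chi_s'\mid D_s],\qquad\zeta_f=\delta\int_0^\infty\mathbb E[\hat\chi_s\mid W=f]\,ds,$$
with $\zeta_f=0$ if $\Pr\{W=f\}=0$. Then $\mathbb EP\zeta_W=\delta T$.

*Step 3: overshoot.* By Jensen's inequality and exchangeability,
$$\mathbb EP(\hat\chi_s-\bar\chi_s)^2\le\mathbb EP(\bar\chi_s'-\bar\chi_s)^2\le\frac2k\,\mathbb EP\chi_s^1.$$
Since $\hat\chi_s$ and $\bar\chi_s$ have equal means, the Cauchy–Schwarz inequality gives
$$\int_0^\infty\!\mathbb EP[(\hat\chi_s-\bar\chi_s)\mathbb 1\{v\le\delta s\}]\,ds=\int_0^\infty\!\mathbb EP[(\bar\chi_s-\hat\chi_s)\mathbb 1\{v>\delta s\}]\,ds\le\sqrt{\frac{2T}k\cdot\frac{\mathbb EPv}\delta}.$$
The scales $s<v/\delta$ contribute at most $v$ to $\zeta_W$. Together with (3.10), this yields
$$\mathbb EP(\zeta_W-v)_+\le CR\,(L^{-1}+k^{-1/2}).\tag{3.11}$$

*Step 4: fluctuations.* Draw $\tilde D_s$ from the conditional law of $D_s'$ given $D_s$, using fresh randomness. Let $\tilde\chi_s$ be the group average computed from it. By conditional independence,
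$$\mathbb E(Q_m-Q_m')\zeta_W=\delta\int_0^\infty\mathbb E(Q_m-Q_m')\tilde\chi_s\,ds.$$
Data processing gives $I(\tilde D_s;(Q_m,Q_m'))\le I(D_s';D_s)$. The right side is at most the divergence of the law of $(D_s,D_s')$ from any product law. Use the product law in which the blocks and uniforms keep their distribution and the observations are independent copies of $Y_s(0)$. Convexity and (3.2) give
$$I(D_s';D_s)\le2kC_\kappa n\,\mathbb EP\log(1+v^2/s^2).$$
Now $\int_0^\infty\log(1+v^2/s^2)\,ds=\pi v$ and $\int_0^\infty\mathbb EP\tilde\chi_s^2\,ds\le T$. Lemma 3.2.2 with $\lambda=\sqrt{n/m}$ yields
$$\mathbb E(Q_m-Q_m')\zeta_W\le C_\kappa kR\sqrt{n/m}.\tag{3.12}$$

Choose $L$ and $k$ large, then $\kappa$, and then $K_2$ large, all in terms of $\delta$ and $\delta'$. Inequalities (3.9), (3.11) and (3.12) give $\mathbb EX_W(\zeta)<(1+\delta)R$. Lemma 3.2.1 finishes the proof. □

**Proposition 3.4.3.** *For $\delta\in(0,1/4]$ there is $K_3(\delta)$ such that, if $(P-Q_n)f\preceq\alpha(f)$ and $m\ge K_3n$, there are $g_f\le f$ with*
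$$P(f-g_f)+(Q_m'-Q_m)g_f\preceq(1+C\delta)\alpha(f).$$

*Proof.* We suppress the index $f$. Put $N=\lceil\delta^{-2}\rceil$ and $\delta'=\delta/(N+1)$. We construct $\gamma^0\le\dots\le\gamma^N$ and intensities $n\le n_0\le\dots\le n_N$ such that, with $v^i=(f-\gamma^i)_+$ and $w^i=(\gamma^i-f)_+$,
$$Pv^i\le51\alpha,\qquad Pw^i\le(i+1)\delta'\alpha,\qquad(Q_{n_i}-Q_{n_i}')\gamma^i\preceq(i+1)\delta'\alpha.$$
Proposition 3.3.1 supplies $\gamma^0$. Given $\gamma^i$, we have $(P-Q_{n_i})(v^i-w^i)\preceq(1+\delta)\alpha$. Apply Proposition 3.4.2 with $\beta=(1+\delta)\alpha$, and set $\gamma^{i+1}=\gamma^i+\zeta^i$ and $n_{i+1}=K_2n_i$. Since $w^{i+1}\le w^i+(\zeta^i-v^i)_+$, the three properties persist by (3.8).

Let $g^i=\min(f,\gamma^i)=\gamma^i-w^i$. For $m\ge n_N$ and $i<N$, (3.7) gives
$$P(f-g^i)+(Q_m'-Q_m)g^i\le Pv^i+Q_mw^i+(Q_m'-Q_m)\gamma^i\preceq(1+C\delta)\alpha+P\zeta^i/\delta.$$
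The increments satisfy
$$\sum_{i<N}P\zeta^i=P(\gamma^N-\gamma^0)\le Pw^N+Pv^0\le52\alpha.$$
The average $g=N^{-1}\sum_{i<N}g^i$ therefore has the required property. □

Together with Appendix A, this proves Theorem 3.1.1.

## 4. Characterization of Fast Rates

### 4.1. The Surrogate Condition

**Condition 4 (Surrogate).** There are $c\in(0,1)$, $u\ge1$ and integrable functions $g(h)$ such that:

* **(S1)** $g(h)\le\min(\varepsilon(h),u)$ and $Pg(h)\ge cE(h)$ for all $h$;
* **(S2)** $P\{\inf_{h:E(h)\le t}g(h)<-u-x\}\le te^{-x/u}$ for all $t>0$ and $x\ge0$;
* **(S3)** $\mathbb E\sup_h[(P_n'-P_n)g(h)-(1-c)Pg(h)]\le u/n$ for all $n$.

Part (S1) is the witness condition with a general minorant in place of a trimmed loss. It forces $g(h^*)=0$ almost surely. Part (S2) is a local form of the exponential left tail assumed by Pérez Ortiz [2018]. Part (S3) bounds a localized symmetrized process, as in Bartlett and Mendelson [2006] and the offset complexity of Liang et al. [2015].

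**Theorem 4.1.1.** *For any tolerance $\tau>0$, the following are equivalent.*

1. *The problem has fast rates.*
2. *There are $c,\eta>0$ with $\sup_n\mathbb E\exp\big(\eta n\sup_h[cE(h)-E_n(h)]\big)<\infty$.*
3. *Condition 4 holds.*

*The constants in each statement depend only on $\tau$ and on the constants in either of the others.*

Statement 2 gives $cE(h)\le E_n(h)+O((1+\log(1/\delta))/n)$ for all $h$ simultaneously, with probability $1-\delta$. It thus applies to penalized and randomized estimators as well.

**Example 4.1.2.** Truncations cannot replace general surrogates, even for bounded losses. Let $P$ be uniform on $[0,1]$, and let $\varepsilon(h_B)$ be the indicator of $[0,0.1]\cup B$. Here $B$ ranges over the finite unions of rational intervals of total length at most $0.1$. Condition 4 holds with $g(h_B)=\mathbb 1_{[0,0.1]}$. A truncation at a fixed level is a multiple of $\varepsilon(h_B)$, and no positive multiple satisfies (S3), because $B$ can cover one sample and avoid the other.

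### 4.2. Proof of the Characterization

For $j\ge0$ let $t_j=2^{-j}$ and $\mathcal H_j=\{h:t_j/2<E(h)\le t_j\}$. Empty shells are ignored. Let $\|\cdot\|_j$ be the supremum norm over $\mathcal H_j$, and write $S_n(h)=n(P_n'-P_n)g(h)$. Constants in this section do not depend on $j$ or $n$. The first lemma passes from one sample size per shell to all sample sizes.

**Lemma 4.2.1.** *Assume (S1) and (S2). Suppose there are $\theta\in(0,1)$, $b,D>0$ and integers $m_j\in[1/t_j,D/t_j]$ with*
$$\mathbb E\Big(\sup_{h\in\mathcal H_j}[S_{m_j}(h)-\theta m_jPg(h)]+2b\Big)_+\le b\quad\text{for all }j.\tag{4.1}$$
*Then the variables $\|S_{m_j}\|_j$ have uniformly bounded $\psi_1$ norms, and for some $\eta>0$,*
$$\sup_n\mathbb E\exp\Big(\eta\sup_h[S_n(h)-\theta nPg(h)]\Big)<\infty.\tag{4.2}$$

*Proof.* By (4.1) and symmetry, $\mathbb E\|S_{m_j}\|_j\le2(b+D)$. By (S1) and (S2),
$$\Pr\Big\{\max_{i\le m_j}\|g(\cdot,Z_i)\|_j>u+x\Big\}\le De^{-x/u}.$$
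Talagrand's inequality now bounds the $\psi_1$ norm of $\|S_{m_j}\|_j$ by a constant $C_1$. By Jensen's inequality the same bound holds at smaller sample sizes.

The supremum in (4.1) has mean at most $-b$ and bounded $\psi_1$ norm. For a small fixed $\eta\le1/C_1$, its moment generating function at $\eta$ is therefore at most $e^{-\eta b/2}$. If $m_j\le n$, split the samples into blocks of size $m_j$ and a remainder. This gives
$$\mathbb E\exp\Big(\eta\sup_{\mathcal H_j}[S_n-\theta nPg]\Big)\le2e^{-\lfloor n/m_j\rfloor\eta b/2}\le2e^{-\eta b\,nt_j/(4D)}.$$
These shells have $nt_j\ge1$, so the sum of the bounds is at most a constant.

If $m_j>n$, split the $m_j$ pairs into blocks of size $n$ and a remainder. For $x\ge C_1\log8$, (2.2) gives
$$\Pr\{\|S_n\|_j>x\}\le\frac{8e^{-x/C_1}}{\lfloor m_j/n\rfloor}\le16\,nt_je^{-x/C_1}.$$
These shells have $nt_j<D$, so the sum of the bounds is at most $32De^{-x/C_1}$. The supremum over $\mathcal H$ thus has an exponential upper tail, uniformly in $n$. Decreasing $\eta$ gives (4.2). □

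*Proof of Theorem 4.1.1.* **3 implies 2.** Take $\theta=1-c/2$, $b=u$ and $m_j=\lceil8u/(c^2t_j)\rceil$. On $\mathcal H_j$ we have $(c/2)m_jPg(h)\ge2b$, so (S3) implies (4.1). In (4.2), integrate out the primed sample by Jensen's inequality. Then use
$$(1-\theta)cE(h)-E_n(h)\le(1-\theta)Pg(h)-P_ng(h).$$

**2 implies 1.** On the event in (2.1), $n\sup_h[cE(h)-E_n(h)]\ge cnt-\tau$. Apply Markov's inequality.

**1 implies 3.** Fix a shell, and write $t=t_j$ and $T_n(h)=nE_n(h)$. By (2.1),
$$\Pr\{\exists h\in\mathcal H_j:T_n(h)\le\tau\}\le Ae^{-nt/(2A)}.\tag{4.3}$$

*Step 1: single hypotheses.* Let $h\ne h^*$ and $\psi(\eta)=\log Pe^{-\eta\varepsilon(h)}$. By (2.1) and Cramér's theorem, $\psi(\eta)\le-E(h)/(2A)$ for some $\eta$. Jensen's inequality gives $\psi(\eta)\ge-\eta E(h)$, so this $\eta$ is at least $1/(2A)$. By convexity, $\psi(1/(2A))\le0$.

It follows that $\mathbb ET_k(h)_-\le2A$ for all $k$. For $h\in\mathcal H_j$, Markov's inequality gives
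$$\Pr\{T_k(h)>x\}\le\frac{kt+2A}x\le\frac14\qquad\text{if }x\ge16A\text{ and }k\le\frac x{8t}.\tag{4.4}$$

*Step 2: the left tail.* Let $x\ge16A$ and $k=\lfloor x/(8t)\rfloor\ge x/(16t)$. Let $p$ be the probability of the set $\{\inf_{\mathcal H_j}\varepsilon(h)<-x\}$. Mark points of this set independently at random, so that each sample point is marked with probability $p'=\min(p,1/(4k))$. To a marked point associate the first $h\in\mathcal H_j$ whose excess loss there is below $-x$.

For $i\le k$, consider the event that $i$ is the only marked index and that the losses of its hypothesis at the other points add up to at most $x$. By (4.4), it has probability at least $p'(1-\frac14-\frac14)$. These events are disjoint, and each gives $T_k(h)\le0$ for some $h\in\mathcal H_j$. By (4.3), $\min(kp,1/4)\le2Ae^{-x/(32A)}$. For all $x$ beyond a constant, therefore,
$$P\Big\{\inf_{\mathcal H_j}\varepsilon(h)<-x\Big\}\le2te^{-x/(32A)}.\tag{4.5}$$

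*Step 3: a positive margin.* Let $n=\lceil D_0/t\rceil$ with $D_0\ge1$, and let $V=\inf_{\mathcal H_j}T_n(h)$. By (4.3), $\Pr\{V<\tau\}\le Ae^{-D_0/(2A)}$. If $V<-x$ with $x\ge16A$, choose $h\in\mathcal H_j$ with $T_n(h)<-x$ and append $\lfloor x/(8t)\rfloor$ fresh points. Then (4.3) and (4.4) give
$$\tfrac34\Pr\{V<-x\}\le Ae^{-D_0/(2A)-x/(32A)}.$$
By integrating these bounds, we can fix $D_0$ so that $\mathbb E(\tau-V)_+\le\tau/1000$. Put $\rho=\tau/n$ and $\rho_0=\rho/1000$. Then
$$\mathbb E\Big(\sup_{\mathcal H_j}[\rho-E_n(h)]\Big)_+\le\rho_0,\qquad\frac{\tau t}{2D_0}\le\rho\le2t.\tag{4.6}$$
The last inequality holds because the first implies $E(h)\ge\rho-\rho_0$ on $\mathcal H_j$.

*Step 4: minorants.* Consider the family consisting of the $\varepsilon(h)$ with $h\in\mathcal H_j$ and the zero function. By (4.6), Theorem 3.1.1 applies with
$$\alpha(h)=E(h)-\rho+\rho_0,\qquad\alpha(0)=\rho_0.$$
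Take $\delta=\tau/(2000D_0)$, so that $\delta t\le\rho_0$, and take $m=K(\delta)n$. We obtain $\hat g(h)\le\varepsilon(h)$, and $g_0\le0$ with $P|g_0|\le2\rho_0$.

For any family $g$ put
$$\Delta(g)=\rho+\sup_{\mathcal H_j}[(P_m'-P_m)g(h)-Pg(h)].$$
The conclusion of Theorem 3.1.1 implies $\mathbb E\max(\Delta(\hat g),-P_m'|g_0|)\le2\rho_0$. Hence
$$\mathbb E\Delta(\hat g)_+\le4\rho_0.$$
In particular, $0<P\hat g(h)\le t$.

*Step 5: clipping.* By symmetry,
$$\Pr\{m\|(P_m'-P_m)\hat g\|_j>mt+x\}\le2\Pr\{m\Delta(\hat g)_+>x\}.$$
For $x\ge mt$, the right side is at most $8\rho_0/t\le1/4$. Apply (2.2) and integrate over $x\ge mt$ to get
$$\mathbb E\big(\|\hat g(\cdot,Z_1')-\hat g(\cdot,Z_1)\|_j-2mt\big)_+\le8\,\mathbb E\Delta(\hat g)_+\le32\rho_0.$$
Let $u_0=4K(\delta)D_0+1\ge2mt+1$. Integrating out $Z_1'$ gives $P(\|\hat g\|_j-u_0)_+\le32\rho_0$.

Define $g(h)$ as the minimum of $\varepsilon(h)$ and of $\hat g(h)$ clipped to $[-u_0,u_0]$. Then $|g(h)-\hat g(h)|\le(\|\hat g\|_j-u_0)_+$, so
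$$\mathbb E\Delta(g)_+\le(4+3\cdot32)\rho_0=\rho/10.\tag{4.7}$$

Carry out this construction on every shell, and set $g(h^*)=0$. By (4.7), $Pg(h)\ge0.9\rho$, which gives (S1) in view of (4.6). Since $g(h)\ge\min(\varepsilon(h),-u_0)$, summing (4.5) over the shells that meet $\{E\le t\}$ gives (S2) for large $u$.

Finally, choose $\theta\in(0,1)$ with $1-\theta\le\tau/(4D_0)$, so that $(1-\theta)t\le\rho/2$. Then (4.7) implies (4.1) with $m_j=m$ and $b=m\rho/4=K(\delta)\tau/4$. Lemma 4.2.1 gives (4.2), and hence (S3) after adjusting $c$ and $u$. □

### 4.3. Strong Central, Witness and Bernstein's Conditions

**Corollary 4.3.1.** *If the problem has fast rates, the excess losses satisfy the strong central and witness conditions. Any surrogates as in Condition 4 satisfy Bernstein's and the strong central condition.*

*Proof.* Lemma 4.2.1 applies, as shown above. For $h\in\mathcal H_j$, the quantity $2m_j\operatorname{Var}g(h)=\mathbb ES_{m_j}(h)^2$ is bounded. Thus $Pg(h)^2$ is at most a constant times $t_j$, and so at most $BPg(h)$.

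By (4.2) and Jensen's inequality, $(Pe^{-\eta g(h)})^n$ is bounded in $n$. Hence $Pe^{-\eta\varepsilon(h)}\le Pe^{-\eta g(h)}\le1$.

For $u'>u$, Markov's inequality for $\varepsilon(h)-g(h)$ gives $P\{\varepsilon(h)>u'\}\le E(h)/(u'-u)$. Therefore
$$P[\varepsilon(h)\mathbb 1\{\varepsilon(h)\le u'\}]\ge Pg(h)-uP\{\varepsilon(h)>u'\}\ge\Big(c-\frac u{u'-u}\Big)E(h).$$
Taking $u'$ large gives the witness condition. □

Bernstein's condition is not necessary for the excess losses themselves. A class whose only nonzero excess loss is nonnegative, with infinite variance, has fast rates. The condition is not sufficient either.

**Counterexample 4.3.2.** Bernstein's condition with uniformly exponential left tails does not give fast rates. For $k\ge1$ let
$$\varepsilon(k)=(k^2+k)e^{-k}-k\mathbb 1_{B_k},\qquad P(B_k)=e^{-k}.$$
Then $E(k)=k^2e^{-k}$, $P\varepsilon(k)^2\le2E(k)$ and $Pe^{-\varepsilon(k)}\le2$. For every $\eta>0$, however,
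$$\log Pe^{-\eta\varepsilon(k)}=\log\big(1+e^{-k}(e^{\eta k}-1)\big)-\eta(k^2+k)e^{-k}$$
is positive for large $k$. By Step 1, the pairs $\{h^*,k\}$ have no common constant $A$. That step does not use the tolerance, so this also applies to exact ERM.

**Counterexample 4.3.3.** The strong central condition with bounded second moments does not give fast rates. Let $\varepsilon(k)=k\mathbb 1_{B_k}$ with $P(B_k)=k^{-2}$. These losses are nonnegative and have second moment one. For $k=\lceil\sqrt{2n}\rceil$, the hypothesis $k$ has excess risk of order $n^{-1/2}$ and ties with $h^*$ with probability at least $1/2$.

**Remark 4.3.4.** Theorem 4.1.1 fails for $\tau=0$. Add $k^{-2}$ to each loss in the last counterexample, for $k\ge2$. Exact ERM then always returns $h^*$, although the witness condition fails.

## 5. Conclusion

Approximate ERM has fast rates exactly when the excess losses dominate a family to which the classical arguments apply. The strong central and witness conditions are what this requires of each hypothesis separately, and Bernstein's condition holds for the surrogates. The equivalence rests on Theorem 3.1.1, which preserves an arbitrarily small margin between empirical and optimal risk.

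**Open Questions**

1. The iteration in Proposition 3.4.3 makes $K(\delta)$ very large. Can it be polynomial in $1/\delta$?
2. Remark 3.1.2 covers every rate, but its minorants depend on the sample size. Does Theorem 4.1.1 have an analogue at rates such as $(\log n)/n$?
3. What replaces Condition 4 for exact ERM with real-valued losses?

## A. From Finite Poisson Models to Theorem 3.1.1

**Fixed sample sizes.** Keep $\mathcal Z$ and $\mathcal F$ finite, with $\alpha>0$, and let $\delta\le1/4$. Adding the same constant to $f$ and $g_f$ changes nothing, so assume $Pf=\alpha(f)$. The hypothesis then reads $-P_nf\preceq0$.

For $k\ge n$, averaging over subsamples gives $-kP_kf\preceq0$. For $k<n$, integrating out $n-k$ points gives $-kP_kf\preceq n\alpha(f)$. Conditioning on the number of Poisson points therefore yields
$$(P-Q_{n/\delta})f\preceq(1+\delta)\alpha(f).$$
Apply Proposition 3.4.3 at an integer intensity $m\ge\max(K_3n/\delta,\delta^{-2})$.

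Realize $Q_m$ from the first $N$ points of an iid sequence, where $N$ is an independent Poisson variable of mean $m$. Then
$$\mathbb E[Q_m\mid P_m]=\vartheta P_m+(1-\vartheta)P,\qquad\vartheta=\frac{\mathbb E\min(N,m)}m\ge1-m^{-1/2}\ge1-\delta.$$
Doing the same for $Q_m'$ gives $P(f-g_f)+\vartheta(P_m'-P_m)g_f\preceq(1+C\delta)\alpha(f)$. Divide by $\vartheta$, use $P(f-g_f)\ge0$, and rename $\delta$.

**General sample spaces.** Let $\mathcal F_k$ consist of the first $k$ members of $\mathcal F$. Choose a finite partition whose conditional expectations $\bar f$ satisfy $2\sum_{f\in\mathcal F_k}P|f-\bar f|\le1/k$. The hypothesis passes to the $\bar f$ by Jensen's inequality. The finite case with $\alpha+1/k$ gives minorants $\bar g_f$. With $q_f^k=\bar f-\bar g_f\ge0$, we have on $\mathcal F_k$
$$Pq_f^k+(P_m'-P_m)(f-q_f^k)\preceq(1+\delta)\alpha(f)+3/k.\tag{A.1}$$

**The limit.** For each $f$, the sequence $q_f^k$ is bounded in $L^1$. By the theorem of Komlós [1967], such a sequence has a subsequence all of whose subsequences converge almost everywhere in Cesàro mean to one integrable limit. A diagonal argument gives a single subsequence and limits $q_f\ge0$ for all $f$.

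Fix $l$ and discard the terms with $k<l$. By convexity, the Cesàro means satisfy (A.1) on $\mathcal F_l$ with an error tending to zero. For each of them, consider the maximum over $\mathcal F_l$ of the left side minus $(1+\delta)\alpha(f)$, and add the same maximum with the two samples exchanged. The sum is at least $-2(1+\delta)\alpha(f_1)$, where $f_1$ is the first member of $\mathcal F$.

Fatou's lemma therefore applies, first to the $P$-integrals and then to this sum. It gives the conclusion of Theorem 3.1.1 on $\mathcal F_l$, with $g_f=f-q_f$. Let $l\to\infty$ and use monotone convergence. □
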